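# DETERMINISTIC QUADRATIC CONVERGENCE AT ALL SINGULAR CONVEX MINIMIZERS REQUIRES EXPONENTIALLY MANY SIMULTANEOUS EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In one variable, a multiple root is a minor obstacle: Schröder [14] showed how to restore quadratic convergence at a cost independent of the multiplicity. In $n$ variables, the classical rate theorems need a nonsingular hessian. The discretized Newton method then has order 2 with $n+1$ gradients per iteration [12]. Polak's secant method [13] uses two gradients per iteration and has order at least $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$. Near the solution, both methods can evaluate the gradients of an iteration simultaneously. Polak states his theorem for smooth strictly convex functions, but his proof inverts the hessian at the minimizer. This leaves open what such a theorem costs when strict convexity is taken literally.

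At a singular solution, Newton's method is typically only linearly convergent [5]. Deflation [8] restores quadratic convergence, but it uses derivatives whose order depends on the singularity. Doikov and Nesterov [4] and Welzel, Liu, Hauser and Cartis [16] obtain order $q/(m-1)$ for functions which are uniformly convex of degree $m$, using derivatives up to order $q>m-1$. With first order information, Davis, Drusvyatskiy and Jiang [3] obtain nearly linear convergence under quartic growth. As for lower bounds, those of Brent, Winograd and Wolfe [2] concern one variable. The $\log\log(1/\varepsilon)$ bounds of [1] and [6] concern strongly convex functions, and Nemirovski's bound for simultaneous evaluations [10] concerns nonsmooth problems in high dimension. None of these excludes quadratic convergence on strictly convex analytic functions with, say, $n^2$ gradients per iteration.

We show that every null direction of the hessian multiplies the cost of order $\rho$ by $\rho$, up to an overall factor polynomial in $n$. We consider smooth strictly convex functions which are analytic near their minimizer, where the hessian has nullity at most $s$. Methods are deterministic and use exact arithmetic, and an iteration is one batch of simultaneous evaluations. Let $\nu=\min\{s+1,n\}\ge2$. We prove that if a method has R-order $\rho$ on all these functions, and receives $D$ Taylor coefficients per iteration, in complete Taylor polynomials of any degrees, then

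$$\rho^{\nu}-\rho^{\nu-1}\le D .$$

Conversely, for each fixed $\rho>1$, we construct a method of order $\rho$ which uses $n^{O(1)}\rho^{\nu}$ gradients per iteration, however flat the minimizer may be. Thus, when the nullity is unrestricted, quadratic convergence takes $2^{n+O(\log n)}$ gradients per iteration instead of $n+1$. In the same setting, a polynomial number of gradients per iteration suffices for Polak's order $\tau_n$, and cannot give more than a bounded power of $\tau_n$.

## 2. The Lower Bound.

We are concerned with

**1.** $\quad\min\{f(z)\mid z\in\mathbb R^n\},\qquad n\ge2 .$

We write $g=\nabla f$, fix $s\in\{1,\dots,n\}$, and set $\nu=\min\{s+1,n\}$. The unit coordinate vectors are denoted by $e_h$.

**2. Assumptions:** (a) $f$ is infinitely differentiable and strictly convex, and has a minimizer $\hat z$; (b) $f$ is real analytic near $\hat z$; (c) the null space of $\nabla^2f(\hat z)$ has dimension at most $s$. ¤

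A *query of order* $q\ge0$ at a point returns all the partial derivatives of $f$ of orders $0,\dots,q$ at that point. Its *size* is their number, $\binom{n+q}{q}$. In each iteration a *method* makes finitely many queries. Their points and orders are determined by the answers received in earlier iterations, so a sequential inner loop counts as several iterations. After $k$ iterations the method names an estimate $z_k$. Memory and arithmetic are unrestricted.

The method has *width* $D$ if the sizes of the queries of each iteration add up to at most the integer $D$. It has *order* $\rho$ on $f$ if there are $R<\infty$ and $\vartheta\in(0,1)$, which may depend on $f$, such that

**3.** $\quad\|z_k-\hat z\|\le R\,\vartheta^{\rho^k}\quad$ for all $k$.

In this section we suppose that $\rho>1$ and

**4.** $\quad\rho^{\nu-1}(\rho-1)>D .$

As in [2] and [11], we construct a difficult function while the method is running. It suffices to treat the case $n=\nu$. Indeed, we can add the squares of the remaining variables to a function of $\nu$ variables, and answer each query by one of no greater size in $\mathbb R^\nu$.

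The construction arranges the coordinates in a cycle. On suitable scales, coordinate $h<n$ of the minimizer cannot be located much better than coordinate $h+1$ was one iteration earlier. The accuracy in coordinate $n$ is in turn limited by the sum, over all the data received, of the accuracies in coordinate 1.

Let $M\ge2$ be an integer, to be chosen later, and let $w_h=M^{n-h}$. For a multi-index $\alpha$, let $|\alpha|=\sum_h w_h\alpha_h$ be its *weight*. Let $|\alpha|_{\le h}$ and $|\alpha|_{>h}$ be the corresponding partial sums. Let $\mathcal I$ be the set of all $\alpha$ such that

**5.** $\quad|\alpha|\ge2w_1$, and $|\alpha|\ge2w_1+2w_{h+1}$ for every $h<n$ with $|\alpha|_{\le h}=2w_1-w_h$.

Adding $e_j$ to $\alpha$ leaves $|\alpha|_{\le h}$ unchanged for $h<j$, and increases the weight by $w_j\ge 2w_{h+1}$ for $h\ge j$. Hence $\mathcal I$ is the set of exponents of a monomial ideal. Define

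**6.** $\quad N_n=|x_n|,\qquad N_h=(x_h^2+N_{h+1}^{2M})^{1/2},\qquad F(x)=(1+\|x\|^2)N_1^2 .$

The monomials of the polynomial $N_1^2$ have weight $2w_1$ and even exponents. Since $2w_1-w_h$ is an odd multiple of $w_h$, they satisfy (5). We can therefore write $F=\sum_{\mu\in\mathcal G}a_\mu x^\mu$, where $\mathcal G\subset\mathcal I$ is a finite set which generates the ideal, and some $a_\mu$ may be zero. We shall use functions of the form

**7.** $\quad\varphi(z)=\sum_{\mu\in\mathcal G}b_\mu(z)(z-\xi)^\mu,\qquad\|\xi\|\le\tfrac1{20},$

where the $b_\mu$ are holomorphic on the polydisc $\Omega=\{z\in\mathbb C^n\mid\max_l|z_l|<\frac12\}$ and real at real points.

**8. Lemma:** There is an $\varepsilon>0$, depending only on $n$ and $M$, with the following property. If $\sup_\Omega|b_\mu-a_\mu|\le\varepsilon$ for all $\mu$, then $\nabla\varphi(\xi)=0$, $\nabla^2\varphi(\xi)\ne0$, and $\nabla^2\varphi(z)$ is positive definite for $\|z\|\le\frac15$, $z\ne\xi$.

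**Proof:** Let $x=z-\xi$, so that $\|x\|\le\frac14$ and all $N_h\le1$. We prove the estimates (9) and (10) below for $x_n\ne0$; they extend by continuity. Set

$$r_h=\frac{N_{h+1}^M}{N_h}\le1,\qquad u_l=\prod_{h=2}^lN_h^{M-1}=\frac{N_1}{N_l}\prod_{h<l}r_h,\qquad\bar u_l=u_l+N_1 .$$

Each $N_h$ is convex, and

$$\nabla^2(N_h^2)\succeq2e_he_h^T+N_{h+1}^{2M-2}\nabla^2(N_{h+1}^2).$$

Hence the number $H=\langle v,\nabla^2(N_1^2)v\rangle$ is at least $2\sum u_l^2v_l^2$. The convexity of $N_1$ also gives $\langle\nabla (N_1^2),v\rangle^2\le2N_1^2H$. Consequently

**9.** $\quad\langle v,\nabla^2F\,v\rangle\ge H-\|v\|(2N_1^2H)^{1/2}+2N_1^2\|v\|^2\ge\tfrac12H+N_1^2\|v\|^2\ge\tfrac12\sum_l\bar u_l^2v_l^2 .$

We claim that for each $\alpha\in\mathcal I$ there is a constant $C$ such that

**10.** $\quad|x^\alpha|\le CN_1^2,\qquad|\partial_ix^\alpha|\le CN_1\bar u_i,\qquad|\partial_i\partial_jx^\alpha|\le C\bar u_i\bar u_j .$

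These bounds persist under multiplication by a function which is bounded together with its first two derivatives. It is therefore enough to prove them for a divisor of $x^\alpha$.

Let $h$ be the first index with $|\alpha|_{\le h}\ge2w_1-w_h$, and let $m=(2w_1-|\alpha|_{\le h-1})/w_h$. Then $\alpha_h\ge m-1$. For $j<h$, the integer $s_j=(2w_1-|\alpha|_{\le j})/w_j$ is at least 2, and

$$\Pi:=N_h^m\prod_{j<h}N_j^{\alpha_j}=N_1^2\prod_{j<h}r_j^{s_j}.$$

Thus $\Pi\le N_1^2$, and for $i,j\le h$ we have $\Pi/N_i\le N_1u_i$ and $\Pi/(N_iN_j)\le u_iu_j$.

If $\alpha_h\ge m$, these inequalities and $|x_j|\le N_j$ give (10) for the divisor $x_h^m\prod_{j<h}x_j^{\alpha_j}$. If $\alpha_h=m-1$, then (5) gives $h<n$ and $|\alpha|_{>h}\ge w_h+2w_{h+1}$. Since $|x_l|\le N_h^{w_l/w_h}$ for $l>h$, the factor $\prod_{l>h}x_l^{\alpha_l}$ and its first two derivatives are $O(N_h)$. Hence $x^\alpha$ and its first two derivatives are bounded by $C\Pi$, divided by $N_i$ for each differentiation in a variable $x_i$ with $i\le h$. This proves (10).

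By (10) and Cauchy's estimates, entry $(i,j)$ of the hessian of $\varphi(z)-F(z-\xi)$ is $O(\varepsilon\bar u_i\bar u_j)$. For small $\varepsilon$, (9) now gives $\nabla^2\varphi\succeq\frac14\operatorname{diag}(\bar u_l^2)$. Since $\bar u_1\ge1$, and $N_1$ vanishes exactly at $x=0$, the lemma follows from this inequality and (10). ¤

Using (4), choose $\theta\in(1,\rho)$ and $\eta<1$ such that

$$\eta>\frac\theta\rho,\qquad\eta>\frac D{(\rho-1)\theta^{n-1}} .$$

Let $\Lambda=D\rho/(\rho-1)$. Choose a positive integer $A$ with $1+\Lambda/A\le\eta\rho$. Then choose $M>A+2$ so large that

**11.** $\quad\Big(1+\dfrac{2+\Lambda}M\Big)\dfrac\theta\rho\le\eta,\qquad\Big(\dfrac M{M-A-2}\Big)^{n-1}\dfrac D{(\rho-1)\theta^{n-1}}\le\eta .$

Call an integer $d\in[0,w_1)$ *good* if its $n-1$ digits in base $M$ are all less than $M-A-2$. There are $(M-A-2)^{n-1}$ good integers, and each satisfies

**12.** $\quad d\bmod w_j\le w_j-(A+2)w_{j+1}\quad$ for $j<n$.

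**13. Lemma:** Suppose that $\alpha\notin\mathcal I$, and that the least integer $a$ with $\alpha+ae_n\in\mathcal I$ is at most $A$. For every good $d$ there is a multi-index $\beta\le\alpha$ of weight $d$ such that $\alpha-\beta+\gamma\in\mathcal I$ whenever $|\gamma|\ge d+a$.

**Proof:** Let $h<n$ be the first index with $|\alpha|_{\le h}=2w_1-w_h$, and let $T=2w_1+2w_{h+1}$. If there is no such index, let $h=n$ and $T=2w_1$. By the minimality of $a$, we have $|\alpha|+a=T$.

For $j<h$ we have $|\alpha|_{\le j}\le2w_1-2w_j$, and hence $|\alpha|_{>j}\ge2w_j-a$. For $h\le j<n$ we have $|\alpha|_{>j}\ge w_j-a$. This is immediate for $j=h$, and for $j>h$ it holds because $|\alpha|_{>j}+a$ is a positive multiple of $w_j$.

Starting with $d_0=d$, set

$$\beta_j=\min\{\alpha_j,\lfloor d_{j-1}/w_j\rfloor\},\qquad d_j=d_{j-1}-\beta_jw_j,\qquad t_j=|\alpha|_{>j}-d_j .$$

For each $j$, either $t_j=t_{j-1}$ or $d_j=d\bmod w_j$, and the latter holds for $j=1$. By (12) and induction, $t_j\ge0$ for $j<n$, and $t_j\ge w_j+2w_{j+1}$ for $j<h$. In particular $d_{n-1}\le\alpha_n$, so $d_n=0$. Thus $|\beta|=d$ and $t_j=|\alpha-\beta|_{>j}$.

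The multi-index $\alpha'=\alpha-\beta+\gamma$ has weight at least $T$. This gives the first condition in (5), and the second for all indices $j\ge h$. If $j<h$ and $|\alpha'|_{\le j}=2w_1-w_j$, then $|\alpha'|\ge2w_1-w_j+t_j\ge2w_1+2w_{j+1}$. ¤

For a parameter $S\ge1$, define

**14.** $\quad\sigma_h(k)=\exp(-S\,w_h\,\theta^{h-1}\rho^k).$

For a power series $v$, let $\|v\|_2$ be the Euclidean norm of its sequence of coefficients. The next lemma allows us to move the minimizer without changing earlier answers. The telescoping of Gram determinants in its last part is a device familiar from least squares estimation [7].

**15. Lemma:** Consider $k$ batches of queries, each of total size at most $D$. Suppose that every point $p$ of batch $i$ satisfies $\frac12\sigma_l(i)\le|p_l|\le\frac14$ for all $l$. Let $\alpha=\mu-ae_h$, where $\mu\in\mathcal G$ and $1\le a\le\mu_h$. Then there is a real power series $v$, with all exponents in $\mathcal I$, which gives the same answers to these queries as $x^\alpha$ and satisfies

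**16.** $\quad\|v\|_2\le C^{k+1}\sigma_h(k+1)^{-\eta a}.$

Here $C$ is independent of $k$, of $S$ and of the queries.

**Proof:** If there are no queries, take $v=0$. Otherwise, suppose first that $\alpha+me_l\in\mathcal I$ for some $l$ and some $m\ge1$. Form the product

$$\pi(x_l)=\prod_p(1-x_l/p_l)^{q(p)+1}$$

over all the queries, where $q(p)$ is the order of the query. Each batch contributes at most $D$ linear factors. Let $\pi'$ be the Taylor polynomial of $1/\pi$ of degree $m-1$. Then $v=x^\alpha(1-\pi\pi')$ gives the same answers as $x^\alpha$, and is divisible by $x^\alpha x_l^m$.

The sum of the absolute values of the coefficients of $\pi$ is at most

$$4^{kD}\prod_{i\le k}\sigma_l(i)^{-D}\le4^{kD}\sigma_l(k)^{-\Lambda}.$$

For $\pi'$ this sum is at most $2^{kD+m}(2/\sigma_l(k))^m$. Therefore, for $m$ in a fixed finite range,

**17.** $\quad\|v\|_2\le C^{k+1}\sigma_l(k)^{-(m+\Lambda)} .$

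There are now three cases.

(i) Suppose that $h<n$. Take $l=h+1$ and $m=Ma+2$. The multi-index $\alpha+me_l$ has weight $|\mu|+2w_{h+1}$ and agrees with $\mu$ before position $h$, so it belongs to $\mathcal I$. Since $\sigma_{h+1}(k)=\sigma_h(k+1)^{\theta/(\rho M)}$, (16) follows from (17) and (11).

(ii) Suppose that $h=n$ and $a>A$. Take $l=n$ and $m=a$. Since $\sigma_n(k)=\sigma_n(k+1)^{1/\rho}$, (16) follows from (17) and the choice of $A$.

(iii) Suppose that $h=n$ and $a\le A$. If $\alpha\in\mathcal I$, take $v=x^\alpha$. Otherwise we may replace $a$ by the least value in lemma (13), since this only strengthens (16).

Let $Lu$ be the vector of all the distinct answers given by a function $u$, and let

$$G_d=\sum_{|\gamma|\ge d}(Lx^\gamma)(Lx^\gamma)^T .$$

These sums converge because $|p_l|\le\frac14$. The matrix $G_0$ is positive definite, because a polynomial can have prescribed derivatives at finitely many points. By Leibniz's rule, $L(x_1u)=XLu$, where $X$ is a triangular matrix with one diagonal entry $p_1$ for each answer at $p$. Hence

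**18.** $\quad G_0\succeq G_1\succeq\dots\succeq G_{w_1}\succeq XG_0X^T,\qquad|\det X|\ge2^{-kD}\sigma_1(k+1)^{D/(\rho-1)} .$

The numbers $\ln(\det G_d/\det G_{d+1})$, $0\le d<w_1$, are thus nonnegative, and their sum is at most $-2\ln|\det X|$. By (12), $d+a\le w_1$ for every good $d$. Averaging over the good integers, we find one for which

$$\det G_d/\det G_{d+a}\le|\det X|^{-2a/(M-A-2)^{n-1}} .$$

For this $d$, take $\beta$ from lemma (13), write $y=Lx^\beta$, and set

$$v'=\sum_{|\gamma|\ge d+a}\langle Lx^\gamma,G_{d+a}^{-1}y\rangle\,x^\gamma .$$

Then $Lv'=y$. Since $G_d\succeq G_{d+a}+yy^T$,

$$1+\|v'\|_2^2=1+\langle y,G_{d+a}^{-1}y\rangle=\frac{\det(G_{d+a}+yy^T)}{\det G_{d+a}}\le\frac{\det G_d}{\det G_{d+a}} .$$

The series $v=x^{\alpha-\beta}v'$ gives the same answers as $x^\alpha$, and its exponents lie in $\mathcal I$ by lemma (13). Since $\sigma_1(k+1)=\sigma_n(k+1)^{(M/\theta)^{n-1}}$, (16) follows from (18) and (11). ¤

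**19. Theorem:** Suppose that (4) holds. For every deterministic method of width $D$, there are a function $f$ satisfying the assumptions (2) and a constant $C<\infty$ such that

$$\|z_k-\hat z\|\ge\exp(-C\rho^k)\quad\text{for all }k .$$

Consequently, an order which the method has on all functions satisfying (2) cannot exceed the positive root of $t^\nu-t^{\nu-1}-D=0$.

**Proof:** As before, let $n=\nu$. Let $\chi$ be a smooth function equal to 1 for $\|z\|\le\frac18$ and to 0 for $\|z\|\ge\frac15$. Let $\omega$ be a smooth convex function which vanishes for $\|z\|\le\frac1{16}$ and has a positive definite hessian elsewhere. For the functions $\varphi$ of lemma (8), the hessians of $\chi\varphi$ are uniformly bounded. After multiplying $\omega$ by a large constant, we conclude that every

$$f=\chi\varphi+\omega$$

has a positive definite hessian except at $\xi$, and satisfies (2) with $\hat z=\xi$. Answers at points with $\|z\|>\frac15$ do not depend on $\varphi$, so we disregard these queries.

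Start with $\xi=0$ and $b_\mu=a_\mu$. Suppose that $k\ge0$ iterations have been answered. This determines $z_k$ and the query points of iteration $k+1$, which together make at most $D+1$ points. For $h=1,\dots,n$ in turn, increase $\xi_h$ by a number

$$\sigma\in\{2j\,\sigma_h(k+1)\mid j=0,\dots,D+1\},$$

chosen so that $\xi_h$ differs by at least $\sigma_h(k+1)$ from coordinate $h$ of each of these points. This is possible because each point excludes at most one $j$. If $S$ is large, then $\|\xi\|\le\frac1{20}$ throughout, and the moves of $\xi_l$ after iteration $i$ add up to at most $\frac12\sigma_l(i)$.

With each move we adjust the $b_\mu$. In the variable $x=z-\xi_{\rm new}$,

$$(z-\xi_{\rm old})^\mu=x^\mu+\sum_{a=1}^{\mu_h}\binom{\mu_h}a\sigma^ax^{\mu-ae_h}.$$

In this variable the first $k$ batches satisfy the hypothesis of lemma (15). Substitute the expansion into (7), and replace each $x^{\mu-ae_h}$ by the series $v$ of that lemma. This changes none of the earlier answers.

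By partitioning the monomials of $v$, we can write $v=\sum_{\mu'\in\mathcal G}v_{\mu'}x^{\mu'}$ with $\|v_{\mu'}\|_2\le\|v\|_2$. By the Cauchy–Schwarz inequality, $v_{\mu'}(z-\xi_{\rm new})$ is holomorphic and $O(\|v\|_2)$ on $\Omega$. The new function therefore has the form (7), with the new $\xi$. As long as the old $b_\mu$ are within $\varepsilon$ of $a_\mu$, (16) shows that they change on $\Omega$ by at most

$$C_1^{k+1}\sigma_h(k+1)^{1-\eta},$$

where $C_1$ is independent of $k$ and $S$. For large $S$, the sum of these bounds over all $h$ and $k$ is less than $\varepsilon$. By induction, the hypothesis of lemma (8) is never violated. After the $n$ moves, we answer iteration $k+1$ from the current $f$.

The points $\xi$ converge, and the $b_\mu$ converge uniformly on $\Omega$. The limiting $f$ satisfies (2) and agrees with all the answers given. The first coordinate of its minimizer differs from that of $z_k$ by at least $\frac12\sigma_1(k+1)$, which proves the inequality. The last assertion follows because (4) holds for every $\rho$ greater than the root. ¤

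## 3. A Method of Any Given Order.

We now show that the factor $\rho^\nu$ in theorem (19) cannot be improved by more than a polynomial factor, for any fixed $\rho>1$. The auxiliary symbols of section 2 are free for reuse.

As in deflation [8], we replace $g(z)=0$ by a nonsingular system in more unknowns. Its equations involve derivatives of high order, but Richardson extrapolation estimates them from a number of gradients which does not depend on that order. The first lemma is the normal form of Schulz [15], with a choice of basis suited to our purpose.

**20. Lemma:** Suppose that $f$ satisfies (2). There are a basis $a_1,\dots,a_n$ and even integers $2\le m_1\le\dots\le m_n$, taking at most $\nu$ distinct values, with the following properties. Let $F(x)=f(\hat z+\sum x_ia_i)-f(\hat z)$, and give $x_i$ the weight $w_i=1/m_i$.

(a) Every monomial of the Taylor series of $F$ has weight at least 1. The sum $F_0$ of the terms of weight 1 is convex.

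(b) For each value $m$ of the $m_i$, the matrix $\Gamma_m=(\partial_hF_0(e_i))_{m_i=m_h=m}$ is nonsingular.

(c) Each $a_l$ differs from a rational vector by an element of $\operatorname{span}\{a_h\mid m_h<m_l\}$.

**Proof:** By convexity, the sets

$$E_m=\{v\mid f(\hat z+yv)-f(\hat z)=O(|y|^m)\text{ as }y\to0\}$$

form a decreasing sequence of subspaces. Their intersection is $\{0\}$, by analyticity and strict convexity. Choose a basis such that $E_m=\operatorname{span}\{a_i\mid m_i\ge m\}$ for all $m$. The $m_i$ are even because $\hat z$ is a minimizer. Since $E_3$ is the null space of the hessian, at most $s$ of them exceed 2.

By convexity,

$$0\le F(x)\le\frac1n\sum_iF(nx_ie_i)=O\Big(\sum_ix_i^{m_i}\Big).$$

Hence $t^{-1}F(t^{w_1}x_1,\dots,t^{w_n}x_n)$ stays bounded as $t\to0$. This excludes monomials of weight less than 1, and exhibits $F_0$ as a limit of convex functions.

The entries of $\Gamma_m$ are $D^mf(\hat z)[a_i,\dots,a_i,a_h]/(m-1)!$. On a complement of $E_{m+1}$ in $E_m$, the form $D^mf(\hat z)[v,\dots,v]$ is positive for $v\ne0$. Choose the basis of this complement successively, taking each new vector in the kernels of the functionals $D^mf(\hat z)[a_i,\dots,a_i,\cdot\,]$ of its predecessors. Then $\Gamma_m$ is triangular with positive diagonal.

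Finally, take rational vectors $b_l$ close to the $a_l$. Replace $a_l$ by the projection of $b_l$ onto $E_{m_l}$ along $\operatorname{span}\{b_h\mid m_h<m_l\}$. This span equals that of the new $a_h$ with $m_h<m_l$, which gives (c). Property (b) persists by continuity. ¤

A *frame* is a matrix

$$V=\begin{pmatrix}v_1&\cdots&v_n&c\\0&\cdots&0&1\end{pmatrix},\qquad v_i,c\in\mathbb R^n .$$

Let $\hat V$ be the frame formed from $a_1,\dots,a_n,\hat z$, and let $w_{n+1}=0$. A *position* is a pair $a=(i,l)$ with $w_i>w_l$, and its weight is $d_a=w_i-w_l$. Let $\mathcal U$ be the space of $(n+1)\times(n+1)$ matrices which vanish outside the positions. The matrices $I+U$, $U\in\mathcal U$, form a group, and we write

$$(I+U)(I+\Delta)=I+U\circ\Delta,\qquad U\circ\Delta=U+\Delta+U\Delta .$$

Entry $a$ of $U\Delta$ is a sum of products $U_b\Delta_{b'}$ with $d_b+d_{b'}=d_a$. By lemma (20)(c), the set $\hat V(I+\mathcal U)$ contains a rational frame. Hence rational frames are dense in it.

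For $V=\hat V(I+U)$, with $U$ small, and for each position $(i,l)$, define

**21.** $\quad\Phi_{il}(U)=\begin{cases}\text{the coefficient of }y^{m_i-1}\text{ in }\langle g(c+yv_i),v_l\rangle,&l\le n,\\ \text{the coefficient of }y^{m_i-2}\text{ in }\langle g(c+yv_i),v_i\rangle,&l=n+1.\end{cases}$

Give $U_a$ the weight $d_a$, and $y$ the weight $w_i$. Coordinate $x_h$ of the point $c+yv_i$ is $U_{h,n+1}+y(I+U)_{hi}$, which has weight $w_h$. Lemma (20)(a) therefore shows that, for all $l\le n$,

**22.** $\quad$ every monomial of $\langle g(c+yv_i),v_l\rangle$, as a series in $(y,U)$, has weight at least $1-w_l$.

In particular, $\Phi_a$ is analytic and its monomials have weight at least $d_a$. Thus $\Phi(0)=0$. We shall repeatedly use the following fact: a convergent series whose monomials have weight at least $d$ is $O(t^d)$ when each variable is of the order of $t$ raised to its weight.

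**23. Lemma:** Fix $\delta>0$, and call a position $a$ *heavy* if $d_a\ge\delta$ and *light* otherwise. The Jacobian of the heavy $\Phi_a$ with respect to the heavy $U_a$ is nonsingular at 0. Suppose that $|U_b|\le t^{d_b}$ for all light $b$, and that $t$ is small. Then the heavy equations $\Phi_a=0$ have a solution $U^*$ with the same light entries as $U$, and with $U_a^*=O(t^{d_a})$ for all $a$.

**Proof:** By (22), $\partial\Phi_a/\partial U_b(0)=0$ when $d_b<d_a$. The Jacobian is thus block triangular, and it suffices to examine the block of a single weight $d$. Only $F_0$ contributes to this block.

Let $(i,l)$ be a position of weight $d$ with $l\le n$. The function $\partial_l^2F_0(ye_i)$ is either zero or a multiple of $y^j$ with $j=m_i-2w_l/w_i$. As $0<w_l<w_i$, the only possible integer is $j=m_i-1$, which is odd. Since $F_0$ is convex, the function must be zero. It follows that row $l$ of the positive semidefinite matrix $\nabla^2F_0(e_i)$ vanishes.

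Now $\Phi_{il}$ depends only on columns $i$, $l$ and $n+1$ of $U$. Within the block, its derivatives with respect to columns $i$ and $n+1$ are entries of the row just considered, so they vanish. Its derivative with respect to $U_{hl}$, where $m_h=m_i$, is $\partial_hF_0(e_i)$. Similarly, for $m_h=m_i$, the derivative of $\Phi_{i,n+1}$ with respect to $U_{h,n+1}$ is $(m_i-1)\partial_hF_0(e_i)$. The block of weight $d$ is therefore itself block triangular, with nonzero multiples of the matrices $\Gamma_m$ on its diagonal. Hence it is nonsingular.

Let $\mathcal J$ be the heavy Jacobian. By the implicit function theorem, $U^*$ is an analytic function of the light entries. Its Taylor series is the coefficientwise limit of the iteration

$$U_{\rm heavy}\leftarrow U_{\rm heavy}-\mathcal J^{-1}\Phi_{\rm heavy}(U),$$

started at 0. Since $\mathcal J^{-1}$ has the same triangular form as $\mathcal J$, component $a$ of every iterate contains only monomials of weight at least $d_a$. This gives the bound on $U^*_a$. ¤

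**24. Lemma:** Let $r\ge1$ be an integer, and suppose that $U_a=O(t^{d_a})$ for all $a$, as $t\to0$. From the $n(4r-1)$ gradients

$$g(c+j\,t^{w_i/2}v_i),\qquad1\le i\le n,\quad1\le j\le4r-1,$$

and from $V$, $t$ and the $m_i$, one can compute every $\Phi_{il}(U)$ with error $O(t^{rw_i})$.

**Proof:** Let $u(y)=\sum u_py^p$ be the function which appears in (21), and let $u_{p_0}$ be the required coefficient. By (22), $u_p=O(t^{(p_0-p)w_i})$ for $p<p_0$. Choose numbers $\lambda_1,\dots,\lambda_{4r-1}$ such that $\sum_j\lambda_jj^{p_0}=1$, and $\sum_j\lambda_jj^p=0$ for all integers $p$ with $0<|p-p_0|<2r$. This is a nonsingular Vandermonde system.

With $y_0=t^{w_i/2}$, use the estimate $y_0^{-p_0}\sum_j\lambda_ju(jy_0)$. A term with $p\le p_0-2r$ contributes an error $O(t^{(p_0-p)w_i/2})$. The Taylor remainder of order $p_0+2r$ contributes $O(y_0^{2r})$. Both are $O(t^{rw_i})$. ¤

Set

**25.** $\quad B=\max\{2,\rho\},\qquad\ell=\lceil B\rho\rceil,\qquad r=\lceil B\rho^\nu\rceil .$

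Let $\delta_1$ be the least weight of a position, and let $\delta_{j+1}$ be the least such weight greater than $B\delta_j$. This process ends with some $\delta_J$. *Class* $j$ consists of the positions with $\delta_j\le d_a\le B\delta_j$.

We have $J\le\nu$. To see this, represent each $\delta_j$ by an edge joining two of the at most $\nu+1$ distinct numbers $w_1,\dots,w_{n+1}$ whose difference is $\delta_j$. Each edge is longer than all the shorter ones together, so the edges contain no cycle.

For a position $a$ in class $j$, define

**26.** $\quad\psi_a=d_a\rho^{J-j} .$

Then $\psi_a\ge d_a$, and $\psi_a\le\psi_b+\psi_{b'}$ whenever $d_a=d_b+d_{b'}$. Moreover, $\psi_a\ge\delta_j\rho^{J-j}$ throughout the classes $j,\dots,J$. A *node* is a matrix $\Delta\in\mathcal U$ with $\Delta_a=\kappa_at^{\psi_a}$, where the $\kappa_a$ are nonnegative integers with sum less than $\ell$.

The algorithm does not know the $m_i$. It tries successive guesses, and forms the positions, classes and nodes from the current one.

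**27. Algorithm:**

**Data:** An enumeration of all *guesses* $(m_1,\dots,m_n,V,K,t)$. Here $2\le m_1\le\dots\le m_n$ are even integers, $V$ is a rational frame, $K$ is a positive integer, and $t>0$ is rational with $Kt^{\rho-1}<1$.

**Step 0:** Take the next guess.

**Step 1:** Evaluate simultaneously $g(c)$ and, for every node $\Delta$, the gradients of lemma (24) for the frame $V(I+\Delta)$. Name $c$ as the current estimate.

**Step 2:** If $\|g(c)\|>t^{1/3}$, go to step 0.

**Step 3:** For $j=1,\dots,J$, let $\mathcal U_j$ consist of the matrices in $\mathcal U$ which vanish in the classes below $j$. Let $p_j$ be the polynomial map on $\mathcal U_j$, of degree less than $\ell$, which interpolates at the nodes in $\mathcal U_j$ the estimates of those $\Phi_a$ whose class is at least $j$.

**Step 4:** For each $j$, let $\Delta^{(j)}$ be the lexicographically first minimizer of $\|p_j\|$ on the box

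$$\{\Delta\in\mathcal U_j\mid|\Delta_a|\le2^nt^{\psi_a}\text{ for all }a\}.$$

Obtain $\Delta^{[j]}$ from $\Delta^{(j)}$ by setting the entries outside class $j$ to zero.

**Step 5:** Replace $V$ by $V(I+\Delta^{[J]})(I+\Delta^{[J-1]})\cdots(I+\Delta^{[1]})$, replace $t$ by $Kt^\rho$, and go to step 1. ¤

After scaling, the nodes are the integer points of a simplex, so the interpolation in step 3 has a unique solution. There are at most $n(n+1)/2\le n^2-1$ positions, and hence at most $n^{2(\ell-1)}$ nodes. Step 1 therefore uses at most $4rn^{2\ell-1}$ gradients, whatever the guess.

**28. Lemma:** Suppose that the $m_i$ are those of lemma (20). There are constants $C$ and $\bar t>0$ with the following property. If $t\le\bar t$ and $V=\hat V(I+U)$, with $|U_a|\le t^{\psi_a}$ for all $a$, then the guess is retained in step 2, and step 5 produces a frame $\hat V(I+U^+)$ with $|U_a^+|\le Ct^{\rho\psi_a}$ for all $a$.

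**Proof:** The coordinates of $c$ satisfy $|x_i|\le t^{w_i}$. Since all $w_i\le\frac12$, lemma (20)(a) gives $\|g(c)\|=O(t^{1/2})$. This proves the first assertion.

Fix $j$, and set

$$\varepsilon_j=t^{B\delta_j\rho^{J-j+1}},$$

so that $\varepsilon_j\le t^{\rho\psi_a}$ for $a$ in class $j$. Let $\Psi(\Delta)$ consist of those $\Phi_a(U\circ\Delta)$ whose class is at least $j$. At each node, $(U\circ\Delta)_a=O(t^{d_a})$, so lemma (24) applies. For the positions $(i,l)$ in question, $w_i\ge\delta_j$. Since $J\le\nu$, the errors of the estimates are $O(\varepsilon_j)$.

On the box, and at the nodes in $\mathcal U_j$, we have $\|\Delta\|=O(t^{\delta_j\rho^{J-j}})$. As $\ell\ge B\rho$, the map $\Psi$ differs there from its Taylor polynomial of degree $\ell-1$ by $O(\varepsilon_j)$. In the variables $\Delta_a/t^{\psi_a}$, the nodes and the box do not depend on $t$, so interpolation magnifies errors by a bounded factor. Consequently

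**29.** $\quad\|p_j-\Psi\|=O(\varepsilon_j)\quad$ on the box.

Apply lemma (23) with $\delta=\delta_j$, and with $t^{\rho^{J-j+1}}$ in place of $t$. In the classes $j,\dots,J$, the resulting solution satisfies $U^*_a=O(t^{\rho\psi_a})$. For small $t$, it follows that $|U_a^*-U_a|\le2t^{\psi_a}$ for all $a$. The matrix

$$\Delta^*=(I+U)^{-1}(U^*-U)$$

belongs to $\mathcal U_j$, and $U\circ\Delta^*=U^*$. When the inverse is expanded, $\Delta^*_{il}$ becomes a sum over the at most $2^{n-1}$ increasing paths from $i$ to $l$. Each term has absolute value at most $2t^{\psi_{il}}$, so $\Delta^*$ lies in the box.

Since $\Psi(\Delta^*)=0$, (29) gives $\Psi(\Delta^{(j)})=O(\varepsilon_j)$. By the nonsingularity in lemma (23), $U\circ\Delta^{(j)}=U^*+O(\varepsilon_j)$. Thus

**30.** $\quad(U\circ\Delta^{(j)})_a=O(t^{\rho\psi_a})\quad$ for $a$ in class $j$.

It remains to combine the corrections. Let $U^{J+1}=U$ and $U^j=U^{j+1}\circ\Delta^{[j]}$, so that $U^+=U^1$. We show by downward induction that $U^j$ agrees with $U$ in the classes below $j$, and that $U_a^j=O(t^{\rho\psi_a})$ in the other classes.

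In the classes $1,\dots,j$, the matrix $U^{j+1}$ agrees with $U$, and $\Delta^{[j]}$ agrees with $\Delta^{(j)}$. In these classes $U^j$ therefore agrees with $U\circ\Delta^{(j)}$, and the claim follows from (30).

If $a$ is in a class $j'>j$, then $U_a^j-U_a^{j+1}$ is a sum of products $U_b^{j+1}\Delta^{[j]}_{b'}$ with $d_b+d_{b'}=d_a$. Each factor either belongs to a class below $j'$, or is an already corrected entry of class $j'$. In both cases a factor of weight $d$ is $O(t^{d\rho^{J-j'+1}})$. Each product is therefore $O(t^{\rho\psi_a})$, which completes the induction. ¤

**31. Theorem:** Let $\rho>1$, and let $\ell$ and $r$ be given by (25). Algorithm (27) uses at most $4rn^{2\ell-1}$ simultaneous gradient evaluations per iteration. In exact arithmetic it has order $\rho$ on every function satisfying the assumptions (2).

**Proof:** Take the $m_i$ of lemma (20), and an integer $K\ge1$ with $K^{\psi_a}\ge C$ for all $a$, where $C$ is the constant of lemma (28). Take a positive rational $t\le\bar t$ with $Kt^{\rho-1}<1$, and a rational frame satisfying the hypothesis of that lemma. Step 5 decreases $t$ and reproduces the hypothesis, so this guess would never be discarded. Hence the algorithm settles on some guess after finitely many iterations.

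From then on, $\|g(c)\|\le t^{1/3}$ in every iteration, and step 5 raises the number $K^{1/(\rho-1)}t<1$ to the power $\rho$. Thus $\|g(z_k)\|$ satisfies a bound of the form (3).

Since $\hat z$ is an isolated zero of the analytic function $f-f(\hat z)$, Łojasiewicz's inequality [9] gives $f(z)-f(\hat z)\ge c_0\|z-\hat z\|^N$ near $\hat z$, for some $c_0>0$ and $N\ge2$. By convexity,

$$\|g(z)\|\ge\frac{f(z)-f(\hat z)}{\|z-\hat z\|},$$

and the quotient is nondecreasing along rays from $\hat z$. Hence $c_0\|z-\hat z\|^{N-1}\le\|g(z)\|$ whenever $\|g(z)\|$ is sufficiently small. This proves (3). ¤

A gradient, together with the function value, is a query of size $n+1$. Theorems (19) and (31) therefore give the following.

**32. Corollary:** Let $P$ be the least number of simultaneous gradient evaluations per iteration, with or without function values, for which some deterministic method has order $\rho>1$ on all functions satisfying (2). Then

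$$\frac{\rho^{\nu-1}(\rho-1)}{n+1}\le P\le4\lceil B\rho^\nu\rceil\,n^{2\ell-1}.$$

For fixed $\rho$, we have $\ln P=s\ln\rho+O(\ln n)$, so $P$ is polynomially bounded in $n$ if and only if $s=O(\ln n)$. For $\rho=2$,

$$\frac{2^{\nu-1}}{n+1}\le P\le2^{\nu+3}n^7 .$$

¤

**33. Corollary:** Let $s=n$. Orders $\rho_n>1$ can be attained on all functions satisfying (2), by deterministic methods of width polynomial in $n$, if and only if $\ln\rho_n=O(\ln\tau_n)$. The order $\tau_n$ itself is attained with at most $16n^6$ gradients per iteration.

**Proof:** The equation $\tau_n^n(\tau_n-1)=1$ gives $\ln\tau_n\sim(\ln n)/n$. If $\rho_n$ is attained with width $D_n$, then theorem (19) shows that either $\rho_n\le1+1/n$ or $\rho_n^{n-1}\le nD_n$. This proves necessity.

Conversely, suppose that $\ln\rho_n=O((\ln n)/n)$. Then $\rho_n^n$ is polynomially bounded, and for large $n$ we have $B=2$ and $\ell=3$. Theorem (31) gives sufficiency.

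Finally, $1+1/(2n)\le\tau_n<\frac32$ for $n\ge2$, so $\tau_n^n\le2n$. For $\rho=\tau_n$ we thus have $\ell=3$ and $r\le4n$. ¤

## Conclusion

Polak's order $\tau_n$ can be attained under strict convexity alone if the function is analytic near its minimizer and polynomially many gradients are allowed per iteration. Under these conditions $\ln\tau_n$ is optimal up to a constant factor, even when hessians or derivatives of any fixed order are available. For example, when $n\ge6$, no deterministic method which evaluates the function, gradient and hessian at one point per iteration converges quadratically on all these functions, because $\binom{n+2}2<2^{n-1}$.

The lower bound holds for every larger class, including the three times continuously differentiable strictly convex functions of [13]. It limits what can be done with a given number of sequential batches, and does not assert that the total number of evaluations must be exponential. Algorithm (27) serves only to show that the exponential rate is exact: we have not bounded its initial search or its arithmetic. We have also not determined the polynomial factor in corollary (32), or treated randomized methods.
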